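# Sampling of Graph Signals from Local Averages: A Converse to Neumann Bracketing on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth graph signal is well described by its averages over the sets of a partition, provided that each set has a large spectral gap of its own. By Neumann bracketing, $k$ sets cannot all have gaps above the Laplacian eigenvalue $\lambda_{k+1}$. In this letter, we prove a converse. Every weighted planar graph, and every weighted graph excluding a fixed minor, can be partitioned into at most $(1+\varepsilon)k$ connected sets whose gaps are all at least a constant multiple of $\lambda_{k+1}$. The constant depends only on $\varepsilon$ and the excluded minor. Up to this constant and the oversampling, plain local averages are therefore as informative about smooth signals as arbitrary linear measurements. On general graphs we obtain $k$ sets with gaps at least $\lambda_{k+1}/(k^{O(1)}\log^2 n)$, whereas earlier bounds were quadratic in $\lambda_{k+1}$. Examples show that both the oversampling and the excluded minor are needed.

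## I. Introduction

Sampling theory on graphs asks how many measurements determine a smooth or bandlimited signal, and where they should be taken [1], [2]. For $k$-bandlimited signals, $O(k\log k)$ vertices drawn from a suitable distribution give stable recovery [3], and $O(k)$ carefully chosen and weighted vertices also suffice [4]. Shen, Xian and Cheng [5] extended random sampling to local measurements produced by a polynomial of the Laplacian. They also used geodesic distances to reduce the overlap between measurements. Their work raises a basic question: how few local measurements suffice if overlap is excluded altogether?

In the non-overlapping model, the graph is partitioned into connected local sets and each set reports one average. Wang, Chen and Gu [6] proved recovery under a condition on the sizes and diameters of the sets. Pesenson and Pesenson [7] used the spectral gaps of the induced subgraphs instead. Related local quantities govern aggregation multigrid [8] and graph coarsening [9]. These results assess a given partition. They do not say whether a good partition exists with a number of sets close to the number of low frequencies.

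The closest existence theorem we know is due to Oveis Gharan and Trevisan [10]. For the normalized Laplacian, they find at most $k$ sets of inner conductance $\Omega(\lambda_{k+1}/k^2)$, and hence of spectral gap $\Omega(\lambda_{k+1}^2/k^4)$. See [11] for recent algorithms and conductance bounds. For sampling, both the square and the power of $k$ are serious losses, since $k$ is large and $\lambda_{k+1}$ is small. Higher-order Cheeger inequalities [12], [13] and eigenvalue bounds for planar graphs [14] construct disjointly supported test signals. They certify that low frequencies exist, but they do not produce sets that are well connected inside. Optimal spectral partitions of graphs are studied in [15].

In this letter, we remove both losses on graphs with an excluded minor. In Section II, we state this result, see Theorem II.1, together with a version for all graphs and the resulting sampling theorem. In Section III, the local sets are constructed. The optimal sampling distribution of [3], [5] and a geodesic distance turn the spectral problem into a cut problem at the cost of a constant factor, see Theorem III.1. The cut problem is then solved by splitting and merging, see Algorithm 1. Section IV gives examples that limit possible improvements, and Section V concludes. The proofs are in the Supplementary Material.

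## II. Sampling Method with Local Averages

In this section, we fix the notation, recall two known facts, and state the main results.

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a connected simple graph with $n\ge2$ vertices, edge weights $w_e>0$ and vertex masses $\mu_i>0$. For any vertex function such as $\mu$, we write $\mu(\mathcal X)=\sum_{i\in\mathcal X}\mu_i$. For a signal $\mathbf x$ and a set $\mathcal C\subseteq\mathcal V$, put
$$
\|\mathbf x\|^2=\sum_{i\in\mathcal V}\mu_ix_i^2,\qquad 
Q_{\mathcal C}(\mathbf x)=\sum_{e=\{i,j\}\subseteq\mathcal C}w_e(x_i-x_j)^2,\qquad 
\bar x_{\mathcal C}=\frac1{\mu(\mathcal C)}\sum_{i\in\mathcal C}\mu_ix_i .
$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $Q=Q_{\mathcal V}$ relative to $\|\cdot\|^2$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. Unit masses give the combinatorial Laplacian, and degrees give the normalized one. A signal is *$k$-bandlimited* if it lies in the span of $\mathbf u_1,\dots,\mathbf u_k$. Let $N(t)$ be the number of eigenvalues in $[0,t]$.

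The *gap* $\gamma(\mathcal C)$ is the largest constant such that
$$
\gamma(\mathcal C)\sum_{i\in\mathcal C}\mu_i(x_i-\bar x_{\mathcal C})^2\le Q_{\mathcal C}(\mathbf x)\quad\text{for all }\mathbf x, \tag{1}
$$
with $\gamma(\mathcal C)=\infty$ for a single vertex. Thus $\gamma(\mathcal C)$ is the second eigenvalue of the induced subgraph, and it is positive exactly when that subgraph is connected.

Let $\mathcal C_1,\dots,\mathcal C_m$ be a partition of $\mathcal V$ with $m<n$. Some nonzero $(m+1)$-bandlimited signal has zero average on every $\mathcal C_j$. Summing (1) for this signal gives the *Neumann bracketing inequality*
$$
\min_{1\le j\le m}\gamma(\mathcal C_j)\le\lambda_{m+1}. \tag{2}
$$

We use two facts about a graph with no $K_h$ minor, where $h\ge3$. Planar graphs have $h=5$, and every graph has $h=n+1$.

**(F1)** [16], [17, Theorem 2]. There is $\beta=O(\log h)$, $\beta\ge1$, with the following property. For any nonnegative edge lengths and any $\Delta>0$, there is a random partition of $\mathcal V$ into parts of diameter at most $\Delta$, in the geodesic distance of $\mathcal G$, such that each ball of radius $\Delta/\beta$ lies in a single part with probability at least $1/2$. (Edges of length zero are contracted first.)

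**(F2)** [18], [19]. Every simple minor of the graph has average degree at most $\bar d=O(h\sqrt{\log h})$. For planar graphs one may take $\bar d=6$.

### B. Sampling Scheme

Given a partition $\mathcal C_1,\dots,\mathcal C_m$, the measurements are
$$
\mathbf\Psi\mathbf x=\big(\sqrt{\mu(\mathcal C_j)}\,\bar x_{\mathcal C_j}\big)_{1\le j\le m}.
$$
Each vertex contributes to exactly one measurement. Our main theorem states that (2) can be reversed.

**Theorem II.1.** *Let $\mathcal G$ have no $K_h$ minor, let $0<\varepsilon\le1$, and let $1\le k<n$. Then $\mathcal V$ has a partition into $m\le(1+\varepsilon)k$ connected sets such that*
$$
\gamma(\mathcal C_j)\ge\kappa\,\lambda_{k+1},\qquad 1\le j\le m, \tag{3}
$$
*where $\kappa=2^{-Ch\sqrt{\log h}/\varepsilon}$ and $C$ is an absolute constant.*

No assumption is made on the degrees, the weights, the masses or the spacing of the eigenvalues. In particular, every weighted planar graph splits into at most $2k$ connected pieces whose gaps are at least an absolute constant times $\lambda_{k+1}$.

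On general graphs, the dependence on $\lambda_{k+1}$ remains linear.

**Theorem II.2.** *There is an absolute constant $c_0>0$ such that, for every $\mathcal G$, every $1\le k<n$ and every integer $m\ge k$, there is a partition of $\mathcal V$ into at most $m$ connected sets with*
$$
\gamma(\mathcal C_j)\ge c_0\Big(1-\frac k{m+1}\Big)^3\frac{\lambda_{k+1}}{m^4\log^2n}.
$$

For $m=2k$ the bound is $\Omega(\lambda_{k+1}/(k^4\log^2n))$. It improves on the gap given by [10], at the price of twice as many sets, once $\lambda_{k+1}\ll1/\log^2n$. Theorem II.1 yields the following sampling theorem.

**Corollary II.3.** *Let $\mathcal G$, $\varepsilon$ and $\kappa$ be as in Theorem II.1.*

*(i) For $t>0$, let $m(t)$ be the least number of sets in a partition all of whose gaps exceed $t$. Then*
$$
N(t)\le m(t)\le(1+\varepsilon)\,N(t/\kappa).
$$

*(ii) For $2\le k\le n$ and $0<\delta<1$, there is a partition into at most $(1+\varepsilon)N(\lambda_k/(\kappa\delta))$ connected sets such that every $k$-bandlimited signal satisfies*
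$$
(1-\delta)\|\mathbf x\|^2\le\|\mathbf\Psi\mathbf x\|_2^2\le\|\mathbf x\|^2. \tag{4}
$$

By (4), least squares recovers a $k$-bandlimited $\mathbf x$ from $\mathbf\Psi\mathbf x+\mathbf e$ with error at most $\|\mathbf e\|_2/\sqrt{1-\delta}$.

**Remark II.4.** For the partition of Theorem II.1, replacing an arbitrary signal by its local averages gives squared error at most $Q(\mathbf x)/(\kappa\lambda_{k+1})$. The error on each set is controlled by the variation inside that set alone. By contrast, any $k$ linear measurements vanish on some nonzero $(k+1)$-bandlimited signal. So no recovery method based on $k$ linear measurements, local or not, can guarantee a squared error below $Q(\mathbf x)/\lambda_{k+1}$ for all signals.

**Remark II.5.** Suppose that $\lambda_k<\lambda_{k+1}$ and that $N(2t)\le BN(t)$ for all $t$. Then (4) uses $O(k)$ disjoint averages, with a constant depending only on $B$, $h$ and $\delta$. The $O(k\log k)$ bound of [5] needs neither this growth condition nor an excluded minor. For averages over disjoint connected sets, some condition on the spectrum above $\lambda_k$ is unavoidable, see Section IV-C.

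## III. Construction of the Local Sets

In this section, we first replace the weights and masses by capacities and demands. We then partition the new network into expanders, and finally return to the spectral gap.

Let $c_e\ge0$ be edge *capacities* and $\nu_i>0$ vertex *demands*. Write $c(\mathcal X,\mathcal Y)$ for the total capacity between disjoint sets, and put $b(\mathcal X)=c(\mathcal X,\mathcal V\setminus\mathcal X)$.

- A set $\mathcal X$ is *sparse* if $b(\mathcal X)<\nu(\mathcal X)$.
- A set $\mathcal C$ is a *$\phi$-expander* if $c(\mathcal X,\mathcal C\setminus\mathcal X)\ge\phi\min\{\nu(\mathcal X),\nu(\mathcal C\setminus\mathcal X)\}$ for all $\mathcal X\subseteq\mathcal C$. If $\phi>0$, such a set is connected.
- Two sets of a partition are *neighbors* if the capacity between them is positive.

### A. Reweighted Capacities

Define
$$
\sigma_i=\mu_i\sum_{l=1}^k u_l(i)^2,\qquad\text{so that}\quad\sigma(\mathcal V)=k.
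$$
For unit masses, $\sigma/k$ is the optimal sampling distribution of [3], and that of [5] for the identity filter. Here it is used to count sparse sets.

**Theorem III.1.** *Let $\mathcal G$ have no $K_h$ minor, let $\beta$ be as in (F1), and let $1\le k<n$ and $0<\tau<1$. Put $\lambda_*=2^{-12}\tau^3\beta^{-2}\lambda_{k+1}$. There are numbers $a_e\in[0,1]$ such that, for*
$$
c_e=w_ea_e,\qquad \nu_i=\lambda_*\mu_i+\sum_{e\ni i}w_ea_e^2, \tag{5}
$$
*every sparse set $\mathcal X$ has $\sigma(\mathcal X)>1-\tau$. In particular, any family of disjoint sparse sets has fewer than $k/(1-\tau)$ members.*

The quadratic term in (5) is what avoids the square in Cheeger's inequality. On an unweighted path, for example, a constant $a_e$ of order $k/n$ gives demands of order $(k/n)^2$, and sparse intervals then have length at least of order $n/k$. The form of (5) is modeled on the vector field criteria for Hardy-type inequalities [20]. The proof combines a minimax argument with test signals of the kind used in [12], [14].

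### B. Splitting and Merging

Fix an integer $D\ge1$, and put $\theta=2^{-D-4}$ and $z(\mathcal X)=b(\mathcal X)+\nu(\mathcal X)$. For a partition $\mathcal P$, define
$$
\Phi(\mathcal P)=\sum_{\{\mathcal C,\mathcal C'\}}c(\mathcal C,\mathcal C')\max\{z(\mathcal C),z(\mathcal C')\}^{\theta}+\theta\sum_{\mathcal C}z(\mathcal C)^{1+\theta}, \tag{6}
$$
where the first sum is over unordered pairs of distinct sets of $\mathcal P$.

---

**Algorithm 1** Local Sets by Splitting and Merging

**Input:** Capacities $c$, demands $\nu$, and an integer $D\ge1$.

**Initialization:** $\mathcal P=\{\mathcal V\}$.

1. **while** splitting one set in two, or merging two sets, strictly decreases $\Phi(\mathcal P)$
2. &emsp;perform such a move;
3. **end while**

**Output:** The partition $\mathcal P$.

---

The algorithm stops because there are finitely many partitions.

**Theorem III.2.** *Let arbitrary capacities and demands be given on an arbitrary graph.*

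*(i) Every set returned by Algorithm 1 is a $2^{-2D-11}$-expander. Every returned set that is not sparse has more than $D$ neighbors.*

*(ii) If there are no $m+1$ disjoint sparse sets, then $\mathcal V$ has a partition into at most $m$ sets that are $m^{-2}$-expanders.*

The second sum in (6) rewards splitting along a weak cut, in the spirit of well-linked decompositions [21]. The first sum charges each cut edge at the rate of its larger side. This lets a set with few neighbors join one of them, however different their sizes are, and it avoids the logarithmic loss of recursive partitioning [22]. By (F2), few sets can have many neighbors, so most returned sets are sparse. Part (ii) is a simple variant of the local improvement method of [10].

### C. From Expansion to the Spectral Gap

The last step is Cheeger's argument, in the form used for intrinsic metrics in [23].

**Lemma III.3.** *If $\mathcal C$ is a $\phi$-expander for the capacities and demands in (5), then $\gamma(\mathcal C)\ge\phi^2\lambda_*/2$.*

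The square falls on the constant $\phi$, and the eigenvalue enters linearly.

## IV. Examples

In this section, we show that three features of the results cannot be removed.

### A. The Oversampling

Take $r$ disjoint stars with $q\ge2$ vertices each, and join their centers in a path. Use unit weights and masses, and put $k=r(q-1)$. Each star has largest eigenvalue $q$, so $\lambda_{k+1}\ge q$.

A partition into fewer than $n=(1+\frac1{q-1})k$ sets has a set with at least two vertices. This set induces a forest, so it has a vertex of degree at most one. The indicator of that vertex shows that the gap is at most $2$. Hence $\kappa=O(\varepsilon)$ is necessary in (3), and no uniform constant is possible with exactly $k$ sets, even for trees.

### B. The Excluded Minor

Take $k\ge2$ hubs and $M\ge2$ connectors, and join every connector to every hub by an edge of weight $1/k$. Attach $2M$ pendant vertices to each hub by edges of weight $1$. Use unit masses. Deleting the hubs leaves no edges, so there is no $K_{k+2}$ minor. Signals vanishing on the hubs satisfy $Q(\mathbf x)=\|\mathbf x\|^2$, so $\lambda_{k+1}\ge1$.

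Consider a partition into fewer than $M$ connected sets. A pendant vertex separated from its hub is a singleton, so each hub shares its set with at least $M$ of its pendant vertices. Moreover, some set $\mathcal C$ contains two connectors.

- If $\mathcal C$ has at most one hub, the difference of the indicators of these connectors gives $\gamma(\mathcal C)\le1/k$.
- Otherwise, choose two hubs in $\mathcal C$. Assign a value $s$ to the first hub and its pendant vertices in $\mathcal C$, a value $s'$ to the second hub and its pendant vertices in $\mathcal C$, and zero elsewhere. Choose $s,s'\ne0$ so that the average is zero. Then $Q_{\mathcal C}(\mathbf x)\le(s^2+s'^2)M/k$ and $\|\mathbf x\|^2\ge(s^2+s'^2)M$, so again $\gamma(\mathcal C)\le1/k$.

Thus $\kappa\le1/(h-2)$ is necessary, and Theorem II.1 holds on a minor-closed class exactly when that class is proper. With $M=3k$ we have $n=O(k^2)$, so a polynomial factor in $k$ is also necessary in Theorem II.2.

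### C. The Frequencies Above the Band

Let $0<\rho<1$. Join two hubs of mass $1/\rho$ by an edge of weight $(1-\rho)/\rho$. Attach to each hub $M\ge2$ leaves of mass $1/M$ by edges of weight $1/M$. The eigenvalues of this tree are $0$, $1-\rho$, $1$ (repeated), $1+\rho$ and $2$. The second eigenvector $\mathbf x$ equals $\pm\rho$ on the hubs and $\pm1$ on their leaves, so $\|\mathbf x\|^2\ge2$.

In a partition into $m$ connected sets, a set containing a hub contributes at most $4\rho$ to $\|\mathbf\Psi\mathbf x\|_2^2$. Every other set is a single leaf and contributes $1/M$. Hence $\|\mathbf\Psi\mathbf x\|_2^2\le8\rho+m/M$. Letting $\rho\to0$ and $M\to\infty$ shows that the number of sets in (4) cannot be bounded in terms of $k$ and $\delta$ alone.

## V. Conclusion

We proved that Neumann bracketing is tight, up to a constant factor and arbitrarily small oversampling, on every weighted graph with a fixed excluded minor. On these graphs, the number of disjoint local averages needed for stable sampling is bounded by the eigenvalue counting function at a constant multiple of the bandwidth. The loss in Theorem II.1 is exponential in $h$ and $1/\varepsilon$, while our lower bounds are linear. We do not know whether the factor $\log^2n$ in Theorem II.2 is needed. We have not optimized the constants or analyzed the running time of the construction.

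## Appendix: Supplementary Material

### A. Proof of Theorem III.1

If $\mathbf f$ is supported in $\mathcal X$, the Cauchy–Schwarz inequality gives $\sum_{l\le k}\langle\mathbf f,\mathbf u_l\rangle^2\le\sigma(\mathcal X)\|\mathbf f\|^2$. Therefore
$$
Q(\mathbf f)\ge(1-\sigma(\mathcal X))\,\lambda_{k+1}\|\mathbf f\|^2. \tag{7}
$$
Call a nonempty set *light* if $\sigma(\mathcal X)\le1-\tau$. We must choose $\mathbf a=(a_e)$ so that $b(\mathcal X)\ge\nu(\mathcal X)$ for all light sets. If there are none, take $\mathbf a=0$.

*Step 1: Duality.* Let $\mathcal X$ be a random light set with distribution $\pi$. Put $g_i=\mathbb P(i\in\mathcal X)$, and let $d_e$ be the probability that $\mathcal X$ contains exactly one end of $e$. By (5),
$$
H(\mathbf a,\pi):=\mathbb E\,[\,b(\mathcal X)-\nu(\mathcal X)\,]=\sum_{e=\{i,j\}}w_e\big(a_ed_e-a_e^2(g_i+g_j)\big)-\lambda_*\sum_i\mu_ig_i .
$$
This function is continuous, concave in $\mathbf a\in[0,1]^{\mathcal E}$ and linear in $\pi$. By the minimax theorem, it suffices to find, for each $\pi$, some $\mathbf a$ with $H(\mathbf a,\pi)\ge0$.

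Fix $\pi$. For $e=\{i,j\}$, set
$$
a_e=\frac{d_e}{2(g_i+g_j)},\qquad \ell_e=\frac{d_e}{\sqrt{g_i+g_j}},
$$
with both equal to zero if $g_i+g_j=0$. Since $d_e\le g_i+g_j$, we have $a_e\le1/2$. For this choice, $H\ge0$ is equivalent to
$$
\frac14\sum_ew_e\ell_e^2\ge\lambda_*\sum_i\mu_ig_i. \tag{8}
$$

*Step 2: Small geodesic balls.* Let $\operatorname{dist}$ be the geodesic distance for the lengths $\ell_e$, and let $\mathcal B(i,R)$ be the closed ball. Put $r_i=\sqrt{g_i}$ and $\eta=\tau/4$. On an edge $e=\{i,j\}$ we have $|g_i-g_j|\le d_e$ and $r_i+r_j\ge\sqrt{g_i+g_j}$. Hence $|r_i-r_j|\le\ell_e$, so $r$ is $1$-Lipschitz.

Suppose that $r_i>0$ and $j\in\mathcal B(i,\eta r_i)$. Along a shortest path from $i$ to $j$, the function $r$ is at most $(1+\eta)r_i$. Each edge of this path therefore satisfies $d_e\le\sqrt2(1+\eta)r_i\ell_e\le2r_i\ell_e$. If $\mathcal X$ contains $i$ but not $j$, it separates the ends of some edge of the path. Thus
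$$
\mathbb P(i\in\mathcal X,\ j\notin\mathcal X)\le2r_i\operatorname{dist}(i,j)\le2\eta g_i .
$$
So $\mathbb P(j\in\mathcal X\mid i\in\mathcal X)\ge1-\tau/2$. Multiplying by $\sigma_j$ and summing over the ball gives
$$
(1-\tau/2)\,\sigma(\mathcal B(i,\eta r_i))\le\mathbb E\,[\sigma(\mathcal X)\mid i\in\mathcal X]\le1-\tau .
$$
Hence $\sigma(\mathcal B(i,\eta r_i))\le1-\tau/2$. By (7), every $\mathbf f$ supported in such a ball satisfies
$$
Q(\mathbf f)\ge\frac\tau2\,\lambda_{k+1}\|\mathbf f\|^2. \tag{9}
$$

*Step 3: Test signals.* For each integer $p$, let $\mathcal V_p=\{i:2^p\le r_i<2^{p+1}\}$ and $\Delta_p=\eta2^p$. Apply (F1) with $\Delta=\Delta_p$, and call a vertex *padded* if its ball of radius $\Delta_p/\beta$ lies in one part. Fix an outcome in which the padded vertices of $\mathcal V_p$ have mass at least $\mu(\mathcal V_p)/2$.

For each part $\mathcal A$ that contains a padded vertex of $\mathcal V_p$, let $\mathcal A^\circ$ be the set of all such vertices in $\mathcal A$. Define
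$$
f_{p,\mathcal A}(j)=\max\{0,\ \Delta_p/\beta-\operatorname{dist}(j,\mathcal A^\circ)\}.
$$
This signal is $1$-Lipschitz, equals $\Delta_p/\beta$ on $\mathcal A^\circ$, and is supported in $\mathcal A$. For any $i\in\mathcal A^\circ$ we have $\mathcal A\subseteq\mathcal B(i,\eta r_i)$, so the signal satisfies (9).

For fixed $p$, the supports are disjoint, and $r$ takes values in $[\frac34\,2^p,\frac94\,2^p]$ on them. Hence each vertex lies in at most two supports, and each edge meets at most four. It follows that
$$
\sum_{p,\mathcal A}Q(\mathbf f_{p,\mathcal A})\le4\sum_ew_e\ell_e^2 .
$$
On the other hand, $g_i<4^{p+1}$ on $\mathcal V_p$, so
$$
\sum_{p,\mathcal A}\|\mathbf f_{p,\mathcal A}\|^2\ge\sum_p\frac{\eta^24^p}{\beta^2}\cdot\frac{\mu(\mathcal V_p)}2\ge\frac{\tau^2}{128\beta^2}\sum_i\mu_ig_i .
$$
Combining these two estimates with (9) gives
$$
4\sum_ew_e\ell_e^2\ge\frac{\tau^3\lambda_{k+1}}{256\beta^2}\sum_i\mu_ig_i,
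$$
which is (8). The last assertion of the theorem follows from $\sigma(\mathcal V)=k$. ∎

### B. Proof of Theorem III.2

*Part (i).* Let $\mathcal P$ be the output. A split or merge does not change $z$ on the other sets.

*Splitting.* Let $\mathcal C\in\mathcal P$ be the disjoint union of nonempty sets $\mathcal X$ and $\mathcal Y$. Put
$$
s=c(\mathcal X,\mathcal Y),\qquad x=z(\mathcal X)-s,\qquad y=z(\mathcal Y)-s,\qquad Z=z(\mathcal C)=x+y .
$$
Then $x\ge\nu(\mathcal X)$ and $y\ge\nu(\mathcal Y)$, and we may assume that $x\le y$. Suppose that $s<\theta^2x/8$. Then $z(\mathcal X)\le\frac34Z$ and $z(\mathcal Y)\le Z$.

Split $\mathcal C$ into $\mathcal X$ and $\mathcal Y$. In the first sum of (6), the rate of an edge that was already cut does not increase, and the newly cut edges add at most $sZ^\theta$. For the second sum, the inequality $(3/4)^\theta\le1-\theta/4$ gives
$$
z(\mathcal X)^{1+\theta}+z(\mathcal Y)^{1+\theta}\le\big((x+s)(1-\theta/4)+y+s\big)Z^\theta\le(Z+2s-\theta x/4)\,Z^\theta .
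$$
So $\Phi$ changes by at most $(s+2\theta s-\theta^2x/4)Z^\theta$, which is negative. This contradicts termination. Hence
$$
s\ge\frac{\theta^2}8\min\{\nu(\mathcal X),\nu(\mathcal Y)\},
$$
and $\theta^2/8=2^{-2D-11}$.

*Merging.* Suppose that $\mathcal X\in\mathcal P$ is not sparse and has at most $D$ neighbors. Put $b=b(\mathcal X)$. Then $b\ge\nu(\mathcal X)>0$ and $z(\mathcal X)\le2b$. List the neighbors as $\mathcal Y_1,\dots,\mathcal Y_d$ in nondecreasing order of $z$, and put $s_i=c(\mathcal X,\mathcal Y_i)$. There is an index $j$ with
$$
s_j\ge\sum_{i<j}s_i+2^{-D}b. \tag{10}
$$
Indeed, otherwise the partial sums would satisfy $S_j<2S_{j-1}+2^{-D}b$ for every $j$, which gives $b=S_d<(2^d-1)2^{-D}b<b$.

Merge $\mathcal X$ with $\mathcal Y=\mathcal Y_j$. Put
$$
Z=\max\{z(\mathcal X),z(\mathcal Y)\},\qquad t=\min\{z(\mathcal X),z(\mathcal Y)\}.
$$
Then $t\le2b$ and $z(\mathcal X\cup\mathcal Y)\le Z+t\le2Z$. We bound the change of $\Phi$ in three stages.

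First, delete the term of the pair $\{\mathcal X,\mathcal Y\}$ from the first sum, which saves $s_jZ^\theta$. In the other terms of that sum, replace both $z(\mathcal X)$ and $z(\mathcal Y)$ by $Z$.

- If $z(\mathcal Y)\ge z(\mathcal X)$, then $z(\mathcal Y_i)\ge Z$ for $i>j$. So only the terms of the pairs $\{\mathcal X,\mathcal Y_i\}$ with $i<j$ can increase, each by at most $s_iZ^\theta$.
- If $z(\mathcal Y)<z(\mathcal X)$, only terms involving $\mathcal Y$ can increase. Since $b(\mathcal Y)\le t$ and $Z\le2b$, concavity bounds their total increase by
$$
t(Z^\theta-t^\theta)\le\theta t^\theta(Z-t)\le2\theta bZ^\theta .
$$

By (10), the net change in either case is at most $(-2^{-D}+2\theta)\,bZ^\theta$.

Second, in the same terms, replace $Z$ by $z(\mathcal X\cup\mathcal Y)$. The edges concerned have total capacity $b(\mathcal X\cup\mathcal Y)\le2Z$. The increase is therefore at most
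$$
2Z\big((Z+t)^\theta-Z^\theta\big)\le2\theta tZ^\theta\le4\theta bZ^\theta .
$$

Third, the second sum of (6), including its factor $\theta$, increases by at most
$$
\theta\big((Z+t)^{1+\theta}-Z^{1+\theta}\big)\le\theta(1+\theta)(2Z)^\theta t\le8\theta bZ^\theta .
$$

The total change is at most $(14\theta-2^{-D})\,bZ^\theta$. This is negative because $2^{-D}=16\theta$, which again contradicts termination.

*Part (ii).* Among the partitions with at most $m$ sets, choose one that minimizes
$$
\Phi_0(\mathcal P)=\sum_{\{\mathcal C,\mathcal C'\}}\Big(c(\mathcal C,\mathcal C')-m^{-2}\min\{\nu(\mathcal C),\nu(\mathcal C')\}\Big).
$$
Suppose that one of its sets is not an $m^{-2}$-expander, and split that set along a violating cut. The new pair contributes a negative term. The other pairs contribute no more than before, because $\min\{x,v\}+\min\{y,v\}\ge\min\{x+y,v\}$ for positive numbers. So $\Phi_0$ strictly decreases. By minimality, the new partition has $m+1$ sets.

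One of these sets, say $\mathcal X$, is not sparse. It has a neighbor $\mathcal Y$ with $c(\mathcal X,\mathcal Y)\ge\nu(\mathcal X)/m$. Merging the two lowers the total cut capacity by at least $\nu(\mathcal X)/m$. It lowers the sum of the minima by at most $m\,\nu(\mathcal X)$, since the $m$ terms involving $\mathcal X$ disappear and no other term decreases. So this merge does not increase $\Phi_0$. We have obtained a partition with $m$ sets and a smaller value of $\Phi_0$, a contradiction. ∎

### C. Proof of Lemma III.3

Given $\mathbf x$, subtract a constant to obtain $\mathbf f$ such that each of the sets $\{i\in\mathcal C:f_i>0\}$ and $\{i\in\mathcal C:f_i<0\}$ has demand at most $\nu(\mathcal C)/2$. Put $S=\sum_{i\in\mathcal C}\nu_if_i^2$, and let $\mathbf f_+$ and $\mathbf f_-$ be the positive and negative parts of $\mathbf f$.

Apply the expansion inequality to the superlevel sets of $\mathbf f_+^2$ and of $\mathbf f_-^2$ in $\mathcal C$, integrate over the level, and add the results. This gives
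$$
\phi S\le\sum_{e=\{i,j\}\subseteq\mathcal C}w_ea_e\,|f_i-f_j|\,(|f_i|+|f_j|).
$$
By the Cauchy–Schwarz inequality and (5), the right side is at most
$$
Q_{\mathcal C}(\mathbf x)^{1/2}\Big(2\sum_{e=\{i,j\}\subseteq\mathcal C}w_ea_e^2(f_i^2+f_j^2)\Big)^{1/2}\le Q_{\mathcal C}(\mathbf x)^{1/2}(2S)^{1/2}.
$$
Hence $S\le2Q_{\mathcal C}(\mathbf x)/\phi^2$. Finally, (5) gives
$$
S\ge\lambda_*\sum_{i\in\mathcal C}\mu_if_i^2\ge\lambda_*\sum_{i\in\mathcal C}\mu_i(x_i-\bar x_{\mathcal C})^2 .
$$
The lemma follows from (1). ∎

### D. Proofs of Theorems II.1 and II.2

For Theorem II.1, put $\tau=\varepsilon/4$ and $D=\lceil\bar d/\tau\rceil$. Run Algorithm 1 with the capacities and demands of Theorem III.1. Suppose that it returns $m$ sets, of which $s$ are sparse. Then $s<k/(1-\tau)$.

The returned sets are expanders and hence connected, so their neighbor graph is a minor of $\mathcal G$. By (F2) and Theorem III.2(i), we have $D(m-s)\le\bar d\,m$. Thus $m-s\le\tau m$, and
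$$
m\le\frac{s}{1-\tau}\le\frac k{(1-\varepsilon/4)^2}\le(1+\varepsilon)k .
$$
Lemma III.3 with $\phi=2^{-2D-11}$ gives
$$
\gamma(\mathcal C_j)\ge2^{-4D-35}\,\tau^3\beta^{-2}\lambda_{k+1}.
$$
Since $D=O(h\sqrt{\log h}/\varepsilon)$ and $\beta=O(\log h)$, this proves (3).

For Theorem II.2, apply Theorem III.1 with $h=n+1$ and $\tau=1-k/(m+1)$. There are no $m+1$ disjoint sparse sets. Theorem III.2(ii) and Lemma III.3 then give at most $m$ connected sets with
$$
\gamma(\mathcal C_j)\ge2^{-13}\,\tau^3\beta^{-2}m^{-4}\lambda_{k+1},
$$
where $\beta=O(\log n)$. ∎

### E. Proof of Corollary II.3

(i) If a partition into $m<n$ sets has all gaps above $t$, then $\lambda_{m+1}>t$ by (2), so $m\ge N(t)$. For $m=n$ this bound is trivial.

For the upper bound, let $k'=N(t/\kappa)$. If $k'=n$, use singletons. Otherwise $\kappa\lambda_{k'+1}>t$, and we apply Theorem II.1 with $k'$ in place of $k$.

(ii) Take the partition from (i) with $t=\lambda_k/\delta$. For a $k$-bandlimited signal $\mathbf x$, (1) gives
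$$
0\le\|\mathbf x\|^2-\|\mathbf\Psi\mathbf x\|_2^2=\sum_j\sum_{i\in\mathcal C_j}\mu_i(x_i-\bar x_{\mathcal C_j})^2\le\frac{Q(\mathbf x)}t\le\delta\|\mathbf x\|^2 .
$$
This is (4). ∎

## References

[1] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Process. Mag.*, vol. 30, 2013.

[2] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[3] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[4] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[5] L. Shen, J. Xian, and C. Cheng, "Random sampling of bandlimited graph signals from local measurements," arXiv:2310.11692, 2023.

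[6] X. Wang, J. Chen, and Y. Gu, "Local measurement and reconstruction for noisy graph signals," arXiv:1504.01456, 2015.

[7] I. Z. Pesenson and M. Z. Pesenson, "Graph signal sampling and interpolation based on clusters and averages," *J. Fourier Anal. Appl.*, vol. 27, 2021.

[8] A. Napov and Y. Notay, "An algebraic multigrid method with guaranteed convergence rate," *SIAM J. Sci. Comput.*, vol. 34, 2012.

[9] A. Loukas, "Graph reduction with spectral and cut guarantees," *J. Mach. Learn. Res.*, vol. 20, 2019.

[10] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," in *Proc. SODA*, 2014.

[11] H. Sun, Y. Zhang, and Y. Zhou, "Faster cluster decomposition with stronger bi-criteria guarantee," arXiv:2611.06008, 2026.

[12] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, 2014.

[13] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

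[14] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, 2011.

[15] M. Hofmann, J. B. Kennedy, D. Mugnolo, and M. Plümer, "Spectral minimal partitions of combinatorial graphs," arXiv:2608.19962, 2026.

[16] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. STOC*, 1993.

[17] J. Conroy and A. Filtser, "How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs," arXiv:2504.00278, 2025.

[18] A. V. Kostochka, "Lower bound of the Hadwiger number of graphs by their average degree," *Combinatorica*, vol. 4, 1984.

[19] A. Thomason, "An extremal function for contractions of graphs," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[20] V. G. Maz'ya and I. E. Verbitsky, "The Schrödinger operator on the energy space: Boundedness and compactness criteria," *Acta Math.*, vol. 188, 2002.

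[21] J. Chuzhoy, "On vertex sparsifiers with Steiner nodes," in *Proc. STOC*, 2012.

[22] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, vol. 51, 2004.

[23] F. Bauer, M. Keller, and R. K. Wojciechowski, "Cheeger inequalities for unbounded graph Laplacians," *J. Eur. Math. Soc.*, vol. 17, 2015.
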